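\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\newcommand{\su}{\mathfrak{su}}

\title{\LARGE \bf Flatness-based control of an $n$-level gate\\ with $n$ real controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pereira da Silva and Rouchon proved that a qubit driven by a resonant laser is a flat system on $SU(2)$, and they generated any gate by one explicit pulse. We extend flatness and explicit gate generation to the resonant $n$-level ladder on $SU(n)$, for every $n$, with $n-2$ real amplitudes and one complex amplitude. These $n$ real controls are the fewest that allow controllability when each control drives one quadrature of one transition. An explicit flat output is given on an open dense set. For $n\ge3$, no flat output of this system preserves the symmetry under right translations. With no bound imposed on the amplitudes, every gate is reached exactly, in any prescribed time, by simultaneous real-analytic pulses. They are computed by linear algebra and square roots, and their areas are $O(n^5)$ uniformly in the gate. Flatness and gate generation up to a global phase are also proved for two qubits with five Pauli controls and for three qubits with seven.
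\end{abstract}

\section{Introduction}

Consider a quantum system with levels $1,\dots,n$, where $n\geq2$, and one resonant laser on each transition $j\leftrightarrow j+1$. Under the rotating wave approximation its propagator $U\in SU(n)$ obeys
\begin{equation}\label{ladder:eq}
\imath\dot U=\sum_{j=1}^{n-1}\bigl(u_jE_{j+1,j}+u_j^\ast E_{j,j+1}\bigr)U,
\qquad u_1,\dots,u_{n-2}\in\RR,\quad u_{n-1}\in\CC,
\end{equation}
where the $E_{ab}$ are the matrix units. Only the last laser is modulated in both quadratures. There are thus $n$ real controls for a state of dimension $n^2-1$. Given $T>0$ and a gate $\bar U\in SU(n)$, one looks for a control that vanishes at $t=0$ and $t=T$ and steers $U(0)=I$ to $U(T)=\bar U$.

For $n=2$ this is the problem of Pereira da Silva and Rouchon~\cite{PR}. They showed that the system is differentially flat~\cite{FLMR}, with a flat output compatible with right translations~\cite{MRR}. They deduced an explicit analytic pulse in which both controls vary together.

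For larger $n$, the usual exact solutions factor $\bar U$ into elementary operations that are played one after another~\cite{BOB,IKV}. Smooth simultaneous pulses are found by numerical optimization~\cite{Bur,Eti}, or asymptotically by Lyapunov methods~\cite{SPR}. Flatness has been used for transfers between eigenstates of a three-level system~\cite{Rou}. Two relatives of~\eqref{ladder:eq} are flat for classical reasons. If all amplitudes are real, one gets the Frenet equations of a spherical curve, but $U$ stays in a copy of $SO(n)$. If independent detunings are then added on all levels, one gets the Frenet equations in $\CC P^{n-1}$, which use $2n-2$ controls.

We show that a single additional quadrature is enough. System~\eqref{ladder:eq} is flat for every $n$, and every gate is generated by an explicit analytic pulse in which all lasers act together. We know of no earlier proof of either fact for $n\ge3$. The same proofs apply to two qubit registers $\imath\dot U=\sum_ju_j\Pi_jU$, with $u_j\in\RR$ and
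\begin{equation}\label{reg:eq}
\begin{aligned}
(\Pi_1,\dots,\Pi_5)&=(X_1,\,Y_1,\,X_1X_2,\,Y_2,\,X_2)&&\text{on }SU(4),\\
(\Pi_1,\dots,\Pi_7)&=(Y_1,\,X_1X_2,\,Y_2,\,X_2,\,X_2X_3,\,Y_3,\,X_3)&&\text{on }SU(8).
\end{aligned}
\end{equation}
Here $X_a$ and $Y_a$ are the first two Pauli matrices of qubit $a$, and gates are obtained up to a global phase. Five and seven are the least numbers of Pauli strings that generate $\su(4)$ and $\su(8)$~\cite{Smi}.

The key observation is that, once the phase of the last laser is absorbed into the state, \eqref{ladder:eq} is a Frenet-type system for the noncompact group $Sp(2n,\RR)$. The registers correspond in the same way to $SL(6,\RR)$ and to the split group $E_7$.

Several of our tools are borrowed. Triangular coordinates for Frenet frames are standard for locally convex curves~\cite{GS}. The resulting nilpotent equations also occur in the theory of harmonic maps, where they are solved by quadratures~\cite{BG} and, for orthogonal groups, without integration~\cite{FSW}. The flat output of each stage of our cascade is the classical one of a linear time-varying system~\cite{Sil}. The reference loop used for steering follows Coron's return method~\cite{Cor}. The gauge transformation that removes poles comes from the theory of Miura opers~\cite{Fre,MV}.

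Section~\ref{flat:sec} constructs the flat output (theorem~\ref{flat:thm}). It then shows that $n$ controls are necessary when each control drives one quadrature of one transition, and that the symmetry of the flat output of~\cite{PR} cannot be kept for $n\ge3$ (theorem~\ref{sharp:thm}). Section~\ref{plan:sec} solves the motion planning problem for all gates (theorem~\ref{steer:thm}). Section~\ref{concl:sec} discusses detunings and limitations. The appendix collects the Lie-theoretic facts in part~A and proves three lemmas in parts B, C and~D.

\section{A flat output with $n$ controls}\label{flat:sec}

A system with $m$ real controls is flat near a point $(U,u,\dot u,\dots)$ if it has a flat output there. This is a set $y$ of $m$ differentially independent smooth functions of $U$, $u$ and finitely many derivatives of $u$, such that $U$ and $u$ are smooth functions of $y$ and finitely many of its derivatives. We call the system \emph{flat} if this holds on an open dense set of points.

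We first move~\eqref{ladder:eq} to $U(n)$. Put $k_j=E_{j,j+1}-E_{j+1,j}$ for $j<n$, $k_n=\imath E_{nn}$ and $r=n$, and consider
\begin{equation}\label{K:eq}
\dot Q=\Bigl(\sum_{j=1}^r v_jk_j\Bigr)Q,\qquad v\in\RR^r .
\end{equation}
Along a solution, $\delta=\det Q$ satisfies $\dot\delta=\imath v_n\delta$. Set $C=\diag(1,-\imath,\dots,(-\imath)^{n-1})$, $\Phi=\diag(1,\dots,1,\delta)$ and
\begin{equation}\label{dict:eq}
U=C^{-1}\Phi^{-1}QC,\qquad u_j=v_j\quad(j\le n-2),\qquad u_{n-1}=\delta^\ast v_{n-1}.
\end{equation}
The derivative of $\Phi^{-1}$ cancels the term $v_nk_n$, and $C^{-1}k_jC=-\imath(E_{j,j+1}+E_{j+1,j})$ for $j<n$. Hence $(U,u)$ solves~\eqref{ladder:eq}, with $\det U=1$. Conversely, a solution of~\eqref{ladder:eq} with $u_{n-1}\ne0$ comes from exactly one solution of~\eqref{K:eq} with $v_{n-1}>0$, given by
\begin{equation}\label{inv:eq}
\delta=\frac{u_{n-1}^\ast}{|u_{n-1}|},\qquad Q=\Phi CUC^{-1},\qquad v_{n-1}=|u_{n-1}|,\qquad v_n=-\imath\,\frac{\dot\delta}{\delta}.
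\end{equation}
Neither direction involves an integration. It is therefore enough to study~\eqref{K:eq}.

The group $K=U(n)$ is a maximal compact subgroup of the split group $G=Sp(2n,\RR)$. Moreover $k_j=e_j-f_j$, where $e_j,f_j,h_j$ are Chevalley generators of $G$, with simple roots $\alpha_j$. The registers~\eqref{reg:eq} are finite coverings of systems~\eqref{K:eq} of the same kind, with $G$ of type $A_5$ or $E_7$, $r=5$ or $7$, and $v_j=2u_j$. Appendix~A verifies these identifications. From now on the three cases are treated together.

Let $N$, $N^-$ and $A$ be the connected subgroups generated by the $e_j$, the $f_j$ and the $h_j$ respectively. Put $B=N^-A$, and write $\fn,\fb,\fk$ for the Lie algebras of $N,B,K$. Let $M\subset K$ be the finite group generated by the commuting involutions $m_j=(-1)^{h_j}$. Every $g\in G$ has a unique Iwasawa factorization
\[
g=\nu\,a\,\kappa(g),\qquad \nu\in N^-,\quad a\in A,\quad \kappa(g)\in K .
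\]
One has $\kappa(\beta mg)=m\kappa(g)$ for $\beta\in B$ and $m\in M$. The map $(m,z)\mapsto m\kappa(z)$ is a diffeomorphism of $M\times N$ onto an open dense subset of $K$.

Suppose that $z(t)\in N$ solves the nilpotent system
\begin{equation}\label{N:eq}
\dot z=\Bigl(\sum_{j=1}^rw_je_j\Bigr)z .
\end{equation}
Fix $g_0\in G$ and write $zg_0=\beta Q$, with $\beta=\nu a$ and $Q=\kappa(zg_0)$. Then
\[
\dot QQ^{-1}=-\beta^{-1}\dot\beta+\Ad(\beta^{-1})\sum_jw_je_j\equiv\sum_ja^{-\alpha_j}w_je_j\pmod{\fb}.
\]
Since $k_j\equiv e_j$ modulo $\fb$ and $\fk\cap\fb=0$, the curve $Q$ solves~\eqref{K:eq} with
\begin{equation}\label{vw:eq}
v_j=a^{-\alpha_j}w_j .
\end{equation}
Multiplying $Q$ on the left by $m_i$ multiplies $v_j$ by $(-1)^{\alpha_j(h_i)}$. Taking $g_0=1$, we see that in the coordinates $Q=m\kappa(z)$ the systems~\eqref{K:eq} and~\eqref{N:eq} differ only by an invertible rescaling of the controls.

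System~\eqref{N:eq} is a cascade of linear systems. Let $V_j$ be the sum of the root spaces of those positive roots that involve $\alpha_j$ and no $\alpha_i$ with $i>j$. Put $d_j=\dim V_j$ and fix a basis of root vectors of $V_j$. With our numbering, $\alpha_j$ has coefficient one in all these roots (appendix~A). Hence $V_j$ is an abelian ideal of $V_1\oplus\dots\oplus V_j$. Each $z\in N$ is uniquely a product $\exp(Z_1)\cdots\exp(Z_r)$, where $Z_j\in V_j$ depends polynomially on $z$. In these coordinates \eqref{N:eq} reads
\begin{equation}\label{casc:eq}
\dot Z_j=w_j\,\xi_j,\qquad \xi_j=\Ad\bigl(\exp(Z_1)\cdots\exp(Z_{j-1})\bigr)^{-1}e_j\in V_j .
\end{equation}
The vector $\xi_j$ depends only on the earlier stages. Define
\begin{equation}\label{y:eq}
y_j=\det\bigl(Z_j,\xi_j,\dot\xi_j,\dots,\xi_j^{(d_j-2)}\bigr),\qquad
\Delta_j=\det\bigl(\xi_j,\dot\xi_j,\dots,\xi_j^{(d_j-1)}\bigr).
\end{equation}
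For $j=1$ we have $d_1=1$, and this means $y_1=Z_1$.

We claim that $(y_1,\dots,y_r)$ is a flat output wherever no $\Delta_j$ vanishes. By induction, assume that the first $j-1$ stages are parameterized by $y_1,\dots,y_{j-1}$, so that $\xi_j$ is known. Drop the index $j$ and consider the linear form $\eta=\det(\,\cdot\,,\xi,\dots,\xi^{(d-2)})$. Differentiating the identities $\eta\,\xi^{(b)}=0$, $b\le d-2$, gives
\[
\eta^{(a)}\xi^{(b)}=0\quad(a+b<d-1),\qquad \eta^{(a)}\xi^{(b)}=\pm\Delta\quad(a+b=d-1).
\]
So $\eta,\dots,\eta^{(d-1)}$ are linearly independent. From $y=\eta Z$ and~\eqref{casc:eq} we obtain
\[
y^{(a)}=\eta^{(a)}Z\quad(0\le a\le d-1),\qquad y^{(d)}=\eta^{(d)}Z\pm\Delta\,w .
\]
These equations determine $Z$ and $w$. Conversely, take any function $y(t)$ and define $Z$ by the first $d$ equations. Then $\eta^{(a)}\dot Z=0$ for $a\le d-2$, so $\dot Z$ is a multiple of $\xi$. Thus $y$ is free, and the claim follows.

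Each $\Delta_j$ is a polynomial in $z$ and the derivatives of $w$. Linearly independent polynomials have a nonzero Wronskian. Hence the following lemma, proved in appendix~B, shows that $\Delta_j\neq0$ on an open dense set.

\begin{lem}\label{ref:lem}
There are nonzero real polynomials $\tilde w_1,\dots,\tilde w_r$ such that, along the solution of~\eqref{N:eq} with $z(0)=1$, the $d_j$ components of each $\xi_j$ are linearly independent polynomials. For the ladder, the $\tilde w_j$ can be taken to be explicit monomials, with all $\tilde w_j$ and $\xi_j$ of degree $O(n^2)$.
\end{lem}

For the ladder the flat output can be simplified. An element $z\in N$ is a pair $(L,S)$, with $L$ upper unitriangular and $S$ symmetric. The relation $Q=m\kappa(z)$ says that $Q=bL(I+\imath S)$ for a real lower triangular matrix $b$ (appendix~A). Such a factorization exists exactly when the leading principal minors of $\re Q$ are nonzero. Let $\ell_1,\dots,\ell_n$ be the columns of $L^{-1}$ and put $x=\ell_n$. Then~\eqref{N:eq} becomes
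\begin{equation}\label{LS:eq}
\dot\ell_{j+1}=-w_j\ell_j\quad(j<n),\qquad \dot S=w_n\,xx^T .
\end{equation}
The last equation is the last stage of~\eqref{casc:eq}. The $j$th entry of $\ell_j$ is $1$, so $w_j=-(\dot\ell_{j+1})_j$ and $\ell_j=-\dot\ell_{j+1}/w_j$. Where $w_1\cdots w_{n-1}\neq0$, this recursion freely parameterizes the first $n-1$ stages by $x=(x_1,\dots,x_{n-1},1)^T$. We have established the following theorem.

\begin{thm}\label{flat:thm}
For every $n\ge2$ the ladder~\eqref{ladder:eq} is flat. More precisely, define $Q$ by~\eqref{inv:eq}, and let $x$ be the last column of $(\re Q)^{-1}$ divided by its last entry. Put
\[
S=(\re Q)^{-1}\im Q,\qquad \xi=xx^T,\qquad d=n(n+1)/2 .
\]
With determinants taken in the $d$-dimensional space of symmetric matrices,
\[
y=\Bigl(x_1,\dots,x_{n-1},\ \det\bigl(S,\xi,\dot\xi,\dots,\xi^{(d-2)}\bigr)\Bigr)
\]
is a flat output on the open dense set where $u_1,\dots,u_{n-1}$, the leading principal minors of $\re Q$, and $\det(\xi,\dots,\xi^{(d-1)})$ are all nonzero.

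The registers~\eqref{reg:eq} are flat as well. The functions $y_j$ of~\eqref{y:eq} form a flat output on an open dense set.
\end{thm}

It is natural to ask whether fewer controls would do. Call a control Hamiltonian \emph{elementary} if it is traceless diagonal, or of the form $\zeta E_{ab}+\zeta^\ast E_{ba}$ with $a\ne b$ and $\zeta\in\CC$ fixed. Take a driftless system on $SU(n)$ with at most $n-1$ elementary Hamiltonians, and draw an edge $ab$ for each off-diagonal one. If this graph is disconnected, all Hamiltonians are block diagonal. If it is connected, it is a tree, each edge occurs once and no Hamiltonian is diagonal. Choosing the phases of the basis vectors along the tree then makes all Hamiltonians purely imaginary. In both cases the trajectories stay in the cosets of a proper closed subgroup. The system is therefore not controllable. It is not flat either, since it has nonconstant local first integrals.

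One may also ask for a flat output that preserves the symmetry. Compatibility with right translations~\cite{MRR,PR} implies the following local property, which we take as the definition. For each $X\in\su(n)$, the derivative of $y$ along the flow $U\mapsto U\exp(\theta X)$, with the controls held fixed, is a function of $y$ alone. Here $y$ may depend on any finite number of derivatives of $u$.

If this property holds for a right-invariant system with $m$ controls, then $\su(n)$ acts by vector fields on an open subset of $\RR^m$. These fields cannot all vanish. Otherwise $y$ and its time derivatives would be invariant, and so would $U$. Hence some point has an isotropy algebra $\fs$ of codimension $m'$, with $1\le m'\le m$. The algebra $\fs$ acts by skew-symmetric maps on its orthogonal complement in $\su(n)$. The kernel of this action is a proper ideal of $\su(n)$, so it is zero. Therefore $\dim\fs\le m'(m'-1)/2$, and
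\[
n^2-1\le m(m+1)/2 .
\]
For $m=n$ this forces $n\le2$. It also fails for $(n,m)=(8,7)$. This proves:

\begin{thm}\label{sharp:thm}
(a) A driftless system on $SU(n)$ with fewer than $n$ control Hamiltonians, all of them elementary, is neither controllable nor flat.

(b) For $n\ge3$, the ladder~\eqref{ladder:eq} has no flat output compatible with right translations, of any order, even locally. The same holds for the three-qubit register in~\eqref{reg:eq}.
\end{thm}

\section{Motion planning}\label{plan:sec}

Fix a goal $\bar Q\in K$. For the ladder we take $\bar Q=C\bar UC^{-1}$. As $\det\bar Q=1$, formulas~\eqref{dict:eq} turn a trajectory from $I$ to $\bar Q$ into one from $I$ to $\bar U$, whatever the sign of $v_{n-1}$. For a register, $\bar Q$ is the image of $\bar U$ in $K$, and the lifted trajectory ends at $\bar U$ up to a scalar factor.

As in~\cite{PR}, we work in a virtual time $s\in[0,1]$ and denote $d/ds$ by a prime. A control $u(s)$ is then played as $\dot\varsigma(t)\,u(\varsigma(t))$, where $\varsigma(t)=3(t/T)^2-2(t/T)^3$. This makes it vanish at $t=0$ and $t=T$.

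Theorem~\ref{flat:thm} is local, and interpolating the flat output does not reach every gate. There are two obstacles. The goal may lie outside the chart $M\kappa(N)$. This chart also has $2^r$ connected components, and the goal may lie in the wrong one. We therefore steer the cascade~\eqref{casc:eq} directly. The first obstacle is removed by the next lemma, proved in appendix~C.

\begin{lem}\label{cell:lem}
Let $f=f_1+\dots+f_r$. For all but finitely many $\tau\in\RR$, one has $\bar Q\exp(\tau f)\in BMN$.
\end{lem}

Choose such a $\tau$. Write $\bar Q\exp(\tau f)=\beta\,\bar m\,\bar z$, with $\beta\in B$, $\bar z\in N$ and $\bar m=\prod_{j\in J}m_j$ for some $J\subset\{1,\dots,r\}$. This is a Gaussian elimination. With $g_0=\exp(-\tau f)\in B$ we get
\begin{equation}\label{ends:eq}
\kappa(g_0)=1,\qquad \bar m\,\kappa(\bar zg_0)=\bar Q .
\end{equation}

To produce the factor $\bar m$, we let $z$ pass through infinity once for each $j\in J$. Put
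\[
s_j=\frac j{r+1},\qquad P(s)=\prod_{j=1}^r(s-s_j)^2,\qquad P_j(s)=\frac{P(s)}{(s-s_j)^2}.
\]
Set $p_j=0$ for $j\notin J$, and
\[
p_j(s)=\frac{P_j(s)}{(s-s_j)^2}\Bigl(1-(s-s_j)\frac{P_j'(s_j)}{P_j(s_j)}\Bigr)\qquad\text{for }j\in J .
\]
For $j\in J$, the function $p_j$ has a double pole without residue at $s_j$. It vanishes to order at least two at every other $s_i$. The next lemma, proved in appendix~D, says that such poles are not singularities of the quantum trajectory.

\begin{lem}\label{pole:lem}
Suppose that $w_j-p_j$ is a real polynomial divisible by $P$, for each $j$. Then the solution $z(s)$ of~\eqref{N:eq} with $z(0)=1$ is a real rational function of $s$. Moreover, the curve
\begin{equation}\label{Q:eq}
Q(s)=\Bigl(\prod_{j\in J,\ s_j<s}m_j\Bigr)\kappa\bigl(z(s)g_0\bigr)
\end{equation}
extends real-analytically to $[0,1]$.
\end{lem}

Let $a(s)$ be the $A$-factor of $z(s)g_0$. By~\eqref{vw:eq}, away from the poles $Q$ solves~\eqref{K:eq} with
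\begin{equation}\label{v:eq}
v_j(s)=\Bigl(\prod_{i\in J,\ s_i<s}(-1)^{\alpha_j(h_i)}\Bigr)\,a(s)^{-\alpha_j}\,w_j(s).
\end{equation}
Since $Q'Q^{-1}$ is analytic, so are the $v_j$. By~\eqref{ends:eq}, it remains only to achieve $z(1)=\bar z$. In the coordinates of the cascade this reads $Z_j(1)=\bar Z_j$ for all $j$.

We start from a loop that does not depend on the goal. With the polynomials of lemma~\ref{ref:lem}, put
\[
\rho(s)=\int_0^s(1-2\sigma)P(\sigma)\,d\sigma,\qquad w_j^\circ=\rho'\,\tilde w_j(\rho).
\]
Since $P(1-s)=P(s)$, we have $\rho(1)=0$. The trajectory $z^\circ$ driven by $w^\circ$ is that of lemma~\ref{ref:lem} composed with $\rho$. Hence $z^\circ(1)=1$, and each of its vectors $\xi_j^\circ$ has linearly independent polynomial components. Each $w_j^\circ$ is divisible by $P$. For real $\varepsilon\neq0$ and unknown vectors $c_j\in\RR^{d_j}$, take
\begin{equation}\label{w:eq}
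w_j=p_j+\varepsilon^{-1}\bigl(w_j^\circ+P\,c_j^T\xi_j^\circ\bigr).
\end{equation}
Lemma~\ref{pole:lem} applies for every choice of the $c_j$.

Let $D_\varepsilon$ be the dilation of $\fn$ and $N$ defined by $e_j\mapsto\varepsilon e_j$ for all $j$. It multiplies a root space of height $h$ by $\varepsilon^h$. The curve $D_\varepsilon z$ solves~\eqref{N:eq} with controls $\varepsilon w_j$. Denote its vectors~\eqref{casc:eq} by $\hat\xi_j$. The condition $Z_j(1)=\bar Z_j$ is then the square linear system
\begin{equation}\label{lin:eq}
\Bigl(\int_0^1P\,\hat\xi_j\,(\xi_j^\circ)^T ds\Bigr)c_j
=D_\varepsilon\bar Z_j-\int_0^1\bigl(w_j^\circ+\varepsilon p_j\bigr)\hat\xi_j\,ds .
\end{equation}
Its coefficients involve only $\varepsilon$ and $c_1,\dots,c_{j-1}$. Since $Z_j$ is real rational for every $c_j$, each integrand has a real rational primitive. Each integral denotes the difference of the values of this primitive at $1$ and $0$.

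We now show that the systems~\eqref{lin:eq} can be solved in turn. The integrals may equally be taken along a fixed path from $0$ to $1$ in the upper half-plane. Along that path $\hat\xi_j$ is obtained from~\eqref{casc:eq} by iterated integration. It is thus a polynomial in $(\varepsilon,c_1,\dots,c_{j-1})$, equal to $\xi_j^\circ$ at the origin.

Assume inductively that $c_1,\dots,c_{j-1}$ are rational functions of $\varepsilon$ that vanish at $\varepsilon=0$. Then the matrix and the right-hand side of~\eqref{lin:eq} are rational in $\varepsilon$ and regular at $0$. At $\varepsilon=0$ the matrix is $\int_0^1P\,\xi_j^\circ(\xi_j^\circ)^Tds$. It is positive definite, because $P\ge0$ has finitely many zeros and the components of $\xi_j^\circ$ are independent. The right-hand side at $\varepsilon=0$ is $-Z_j^\circ(1)=0$. So $c_j$ is also rational in $\varepsilon$ and vanishes at $0$.

It follows that all $r$ matrices are invertible outside a finite set of values of $\varepsilon$. Also $\varepsilon w_j$ is rational in $\varepsilon$ and equals $w_j^\circ\not\equiv0$ at $\varepsilon=0$. After enlarging the finite set, no $w_j$ is identically zero. An admissible value is found by trying $\varepsilon=1,\frac12,\frac13,\dots$

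For the ladder, the pulses can be written without Lie theory. Let $R=(R_1\ R_2)$ be the $n\times2n$ matrix formed by the first $n$ rows of $z(s)g_0$. Let $\Gamma_j$ be the $j$th leading principal minor of $RR^T$, with $\Gamma_0=1$. The matrix $\kappa(zg_0)$ is the Gram--Schmidt orthonormalization of the rows of $R_1+\imath R_2$, and the first $n$ diagonal entries of $a$ are $\sqrt{\Gamma_j/\Gamma_{j-1}}$. Hence~\eqref{v:eq} and~\eqref{dict:eq} give
\begin{equation}\label{u:eq}
u_j=\pm\,w_j\frac{\sqrt{\Gamma_{j-1}\Gamma_{j+1}}}{\Gamma_j}\quad(j\le n-2),\qquad
u_{n-1}=\pm\,w_{n-1}\frac{\sqrt{\Gamma_{n-2}}\,\det(R_1-\imath R_2)}{\Gamma_{n-1}} .
\end{equation}
For each $j\le n-1$, the sign in $u_j$ starts as $+$. It changes at the points $s_i$ with $i\in J$ and $|i-j|=1$.

Finally we bound the areas of these pulses. By lemma~\ref{ref:lem} and $\deg\rho=2n+2$, each $Pw_j$ is a polynomial of degree $O(n^3)$. The $2n\times 2n$ matrix $\sum_jw_je_j$ is strictly triangular in a suitable ordering of the basis. So the entries of $z$ have degree $O(n^4)$ at infinity. Their poles have order at most two (appendix~D). Thus $PR$ is a polynomial matrix of degree $O(n^4)$.

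For $j<n$, let $\omega_j(s)\in\Lambda^j\RR^{2n}$ be the exterior product of the first $j$ rows of $(\re Q\ \ \im Q)$. It is a unit vector, and \eqref{K:eq} gives $|\omega_j'|=|v_j|=|u_j|$. Away from the points $s_i$, it is a nonzero multiple of the exterior product of the first $j$ rows of $PR$, which is a polynomial of degree $O(n^5)$. So almost every hyperplane through the origin meets the curve $\omega_j$ at most $O(n^5)$ times. By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times the mean number of such intersections. Hence $\int_0^1|u_j|\,ds=O(n^5)$, and the change of time does not alter this integral. We have proved:

\begin{thm}\label{steer:thm}
Let $n\ge2$, $T>0$ and $\bar U\in SU(n)$. For all but finitely many $\tau\in\RR$, and then for all but finitely many $\varepsilon\neq0$, the linear systems~\eqref{lin:eq} determine $c_1,\dots,c_n$ uniquely. The control $t\mapsto\dot\varsigma(t)\,u(\varsigma(t))$ defined by~\eqref{w:eq} and~\eqref{u:eq} then has the following properties.
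\begin{enumerate}
\item It steers the ladder~\eqref{ladder:eq} exactly from $U(0)=I$ to $U(T)=\bar U$.
\item It is real-analytic on $[0,T]$ and vanishes at both ends. Each of the $n-1$ amplitudes has only finitely many zeros.
\item The integral over $[0,T]$ of the modulus of each amplitude is at most $C_0n^5$, where $C_0$ is an absolute constant.
\end{enumerate}
For the registers~\eqref{reg:eq}, the same construction with $u_j=v_j/2$ and $v_j$ given by~\eqref{v:eq} reaches any gate up to a global phase. Its controls are real-analytic, vanish at both ends and have finitely many zeros.
\end{thm}

For $n=2$, formula~\eqref{u:eq} contains no square root and its sign may be taken constant once the factor $\det m_2=-1$ in $\delta$ is accounted for; see the precise rule at the end of appendix~D. The qubit pulse is then a rational function of time.

A small example shows how a pole acts. Take $n=2$, $g_0=1$, $w_2=0$ and $\chi=1-2s$. Let $w_1=Z_1'$ with $Z_1=(1-\chi^2)/(4\chi)$, so that the pole is at $s=\frac12$. Then $z(0)=z(1)=1$, while
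\[
u_1=\frac{Z_1'}{1+Z_1^2}=\frac{8(1+\chi^2)}{16\chi^2+(1-\chi^2)^2}
\]
is a regular pulse of area $\pi$. It generates the gate $-I=m_1$, which cannot be reached from $I$ without leaving the chart.

\section{Concluding remarks}\label{concl:sec}

Theorem~\ref{steer:thm} applies to every resonant system whose coupling graph contains a path through all levels, since the other lasers can be switched off. It also covers constant detunings when all amplitudes may be complex. Add a traceless drift $H_0=\diag(\theta_1,\dots,\theta_n)$ to the Hamiltonian. Compute the pulses for the goal $e^{\imath H_0T}\bar U$, and multiply $u_j$ by $e^{-\imath(\theta_{j+1}-\theta_j)t}$. The rotating frame $e^{\imath H_0t}U$ shows that the new pulses generate $\bar U$.

The pulses are not claimed to be optimal. Their areas are bounded, but we give no bound on their peak amplitudes. Two questions remain open here. One is whether the ladder is still flat when all $n-1$ amplitudes are complex and $n\ge4$. The other is the least number of controls of a flat system on $SU(n)$ with arbitrary Hamiltonians. The three-qubit register shows that it can be smaller than $n$.

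\appendix

\noindent\emph{A -- Split groups, the ladder and Pauli strings}

Let $G$ be the group of real points of a simply connected split simple group $G_\CC$. It is connected. Its Chevalley generators satisfy
\[
[e_i,f_j]=\delta_{ij}h_j,\qquad [h_j,e_i]=\alpha_i(h_j)e_i,\qquad [h_j,f_i]=-\alpha_i(h_j)f_i .
\]
The notation $\zeta^{h_j}$, for $\zeta\in\CC\setminus\{0\}$, stands for the coroot homomorphism. The elements $e_j-f_j$ generate the Lie algebra of a connected maximal compact subgroup $K$. We use the following standard facts~\cite[Ch.~VI--VII]{Kna}.
\begin{itemize}
\item Multiplication $N^-\times A\times K\to G$ is an analytic diffeomorphism.
\item The centralizer of $A$ in $K$ is $M\simeq\{\pm1\}^r$, and it normalizes $B$.
\item Multiplication maps $B\times M\times N$ diffeomorphically onto the open dense set of those $g\in G$ for which $\Ad(g^{-1})\fb\cap\fn=0$.
\end{itemize}
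They imply the properties of $\kappa$ stated in section~\ref{flat:sec}.

For $G=Sp(2n,\RR)$, take $f_j=e_j^T$ and
\[
e_j=\begin{pmatrix}E_{j,j+1}&0\\0&-E_{j+1,j}\end{pmatrix}\ (j<n),\qquad
e_n=\begin{pmatrix}0&E_{nn}\\0&0\end{pmatrix}.
\]
The groups $K\simeq U(n)$, $N$ and $B$ consist respectively of the symplectic matrices
\[
\begin{pmatrix}\re Q&\im Q\\-\im Q&\re Q\end{pmatrix},\qquad
\begin{pmatrix}L&LS\\0&L^{-T}\end{pmatrix},\qquad
\begin{pmatrix}b&0\\ \ast&b^{-T}\end{pmatrix}.
\]
Here $Q$ is unitary, $L$ is upper unitriangular, $S$ is symmetric, and $b$ is lower triangular with positive diagonal. Under the first identification $e_j-f_j$ is $k_j$, and $M$ is the group of diagonal sign matrices. Comparing the first $n$ rows gives $L(I+\imath S)=b\,\kappa(z)$. Substituting into~\eqref{N:eq} gives~\eqref{LS:eq}.

For the registers, join $i$ and $j$ when $\Pi_i$ and $\Pi_j$ anticommute. The first list in~\eqref{reg:eq} gives the path $A_5$. The second gives the edges $12$, $23$, $34$, $35$, $56$, $67$, which form the diagram $E_7$. For a simply laced diagram, Berman's theorem~\cite{Ber} presents $\fk$ by the generators $k_j=e_j-f_j$ and the relations
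\[
[k_i,[k_i,k_j]]=-k_j\ \text{ if $i,j$ are joined},\qquad [k_i,k_j]=0\ \text{ otherwise}.
\]
The matrices $-\frac\imath2\Pi_j$ satisfy these relations. They form a generalized spin representation, as studied in~\cite{HK}. So $k_j\mapsto-\frac\imath2\Pi_j$ defines a nonzero homomorphism from $\fk$ to $\su(4)$ or $\su(8)$. Now $\fk\simeq\mathfrak{so}(6)$ for $A_5$, and $\fk\simeq\su(8)$ for $E_7$~\cite[Theorem~B]{HK}. These algebras are simple, of dimensions $15$ and $63$, so the homomorphism is an isomorphism. Its inverse integrates to a covering $SU(4)\to K$ or $SU(8)\to K$ whose kernel consists of scalars. This covering maps the register to~\eqref{K:eq} with $v_j=2u_j$.

The subdiagrams on the nodes $1,\dots,j$ are successively
\[
A_1,\dots,A_{n-1},C_n;\qquad A_1,\dots,A_5;\qquad A_1,A_2,A_3,A_4,D_5,E_6,E_7 .
\]
The new node is an end node of $A_j$, the long node of $C_n$, a spin node of $D_5$, or the end of a longest arm of $E_6$ or $E_7$. In each case it has coefficient one in the highest root of the subdiagram. This is the property used in~\eqref{casc:eq}. In all three cases we also have $\alpha_i(h_j)\ge-2$.

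\medskip
\noindent\emph{B -- Proof of lemma~\ref{ref:lem}}

For the ladder, take an odd prime $q$ with $n\le q\le2n$. Put $\mu_{a+1}=2qa+(a^2\bmod q)$ for $0\le a<n$. This increasing sequence is due to Erd\H os and Tur\'an~\cite{ET}. The sum $\mu_{a+1}+\mu_{b+1}$ determines $a+b$ and $a^2+b^2\bmod q$, hence the pair $\{a,b\}$. Take
\[
\tilde w_j(t)=t^{\mu_{j+1}-\mu_j-1}\quad(j<n),\qquad \tilde w_n=1 .
\]
By~\eqref{LS:eq}, for $a\le j$ the $a$th entry of $\ell_j$ is a nonzero multiple of $t^{\mu_j-\mu_a}$. For $j<n$, these $j$ entries are the components of $\xi_j$. The components of $\xi_n=xx^T$ are nonzero multiples of $t^{2\mu_n-\mu_a-\mu_b}$, $a\le b$. In each case the exponents are distinct and $O(n^2)$.

For the registers, note that $V_j$ is spanned by the iterated brackets of $e_1,\dots,e_{j-1}$ applied to $e_j$. So the values of $\xi_j$, viewed as a function on $N$, span $V_j$. Choose finitely many points of $N$ at which these values span $V_j$, for every $j$. By Chow's theorem, a piecewise constant control on $[0,1]$ drives~\eqref{N:eq} from $1$ through all these points. The spanning property survives small $L^1$ perturbations of the control. It therefore holds for some nonzero polynomial controls, and the $\xi_j$ are then polynomials by~\eqref{casc:eq}. Independence is a Zariski open condition on the coefficients, so almost every control of sufficiently large degree is suitable. This choice is made once, independently of the gate.

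\medskip
\noindent\emph{C -- Proof of lemma~\ref{cell:lem}}

Put $\fb_\tau=\Ad(\exp(-\tau f)\bar Q^{-1})\fb$. Its Pl\"ucker coordinates are polynomials in $\tau$, so it has a limit $\fb_\infty$ as $\tau\to+\infty$. The conjugates of $\fb$ form one $K$-orbit, which is compact. Hence $\fb_\infty$ is a Borel subalgebra. Being the limit of an orbit of $\exp(\RR f)$, it is fixed by this group. A Borel subalgebra is its own normalizer, so $f\in\fb_\infty$. The principal nilpotent element $f$ lies in exactly one Borel subalgebra~\cite{Kos}, and therefore $\fb_\infty=\fb$.

It follows that $\fb_\tau\cap\fn=0$ for large $\tau$. This condition is the nonvanishing of a polynomial in $\tau$, so it fails for only finitely many $\tau$. By part~A it is equivalent to $\bar Q\exp(\tau f)\in BMN$.

\medskip
\noindent\emph{D -- Proof of lemma~\ref{pole:lem}}

Regard~\eqref{N:eq} as a linear equation in the complex variable $s$. Fix $j\in J$ and put $\zeta=s-s_j$. Near $\zeta=0$ we have $w_j=\gamma\zeta^{-2}+\psi$, with $\gamma=P_j(s_j)\ne0$ and $\psi$ holomorphic. For $i\ne j$, the function $w_i$ is holomorphic and divisible by $\zeta^2$. For any local solution $z$, set
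\[
g=\exp(\varphi f_j)\,\zeta^{h_j}z,\qquad \varphi=\frac1{\gamma\zeta}.
\]
The map $\Ad\exp(\varphi f_j)$ sends $e_j$ to $e_j-\varphi h_j-\varphi^2f_j$ and $h_j$ to $h_j+2\varphi f_j$. It fixes $e_i$ for $i\neq j$. Therefore
\begin{align*}
g'g^{-1}&=\varphi'f_j+\frac{h_j+2\varphi f_j}{\zeta}+(\gamma+\zeta^2\psi)(e_j-\varphi h_j-\varphi^2f_j)+\sum_{i\ne j}\zeta^{\alpha_i(h_j)}w_ie_i\\
&=(\gamma+\zeta^2\psi)\,e_j-\frac{\zeta\psi}{\gamma}\,h_j-\frac{\psi}{\gamma^2}\,f_j+\sum_{i\ne j}\zeta^{\alpha_i(h_j)}w_ie_i .
\end{align*}
This is holomorphic at $\zeta=0$, because $\alpha_i(h_j)\ge-2$. So $g$ extends holomorphically to $s_j$, with values in $G_\CC$.

Every local solution $z=\zeta^{-h_j}\exp(-\varphi f_j)g$ is thus single-valued and meromorphic near $s_j$. For $Sp(2n,\RR)$ its pole has order at most two, since $f_j^2=0$ and $h_j$ has eigenvalues in $\{0,\pm1\}$. Consequently the solution with $z(0)=1$ is meromorphic on $\CC$, and so are its coordinates $Z_i$. By induction on $i$, the derivative $Z_i'=w_i\xi_i$ is rational and has no residue. Hence $Z_i$ is rational. It is real near $s=0$, so it has real coefficients.

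For real $\zeta>0$ we have $\exp(\varphi f_j)\zeta^{h_j}\in B$, so $\kappa(gg_0)=\kappa(zg_0)$. For $\zeta<0$ we have $\zeta^{h_j}=|\zeta|^{h_j}m_j$, so $\kappa(gg_0)=m_j\kappa(zg_0)$. On both sides of $s_j$, the curve~\eqref{Q:eq} therefore equals
\[
\Bigl(\prod_{i\in J,\ i\le j}m_i\Bigr)\kappa\bigl(g(s)g_0\bigr),
\]
which is real-analytic at $s_j$. This proves the lemma.

We end with the precise rule for the signs in~\eqref{u:eq}. For $j<n$, the integer $\alpha_j(h_i)$ is odd exactly when $|i-j|=1$. This gives the sign changes listed after~\eqref{u:eq}, which are those of $v_j$. In $u_{n-1}=\delta^\ast v_{n-1}$ there is one further change: if $n\in J$, the factor $\det m_n=-1$ enters $\delta$ at $s_n$ and cancels the change of $v_{n-1}$ there. Thus the sign in $u_{n-1}$ changes only at $s_{n-2}$, and only if $n-2\in J$.

\end{document}
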